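\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bsx}{{\boldsymbol{x}}}
\newcommand{\bsy}{{\boldsymbol{y}}}
\newcommand{\bsz}{{\boldsymbol{z}}}
\newcommand{\rd}{{\mathrm{d}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\ind}{{\mathbf{1}}}

\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short Proof of the Discrepancy Bound for quasi-Monte Carlo
Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dick, Rudolf and Zhu bounded the error of self-normalized quasi-Monte Carlo
importance sampling by a multiple of the star-discrepancy of the nodes. We
derive their bound directly from the fact that two anchored boxes intersect in
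an anchored box. The argument involves a smaller norm of the density, and for
nodes in $[0,1)^d$ it lowers the constant from $4$ to the optimal value $2$.
\end{abstract}

{\bf Classification. Primary: 65D30; Secondary: 11K38, 62F15.}

\section{Introduction}

Posterior and Boltzmann distributions usually come with a density that can be
evaluated only up to a constant factor. Let $u\colon[0,1]^d\to[0,\infty)$ be
such an unnormalized density, with
$\|u\|_1:=\int_{[0,1]^d}u(\bsx)\,\rd\bsx\in(0,\infty)$. The task is to
approximate the expectation
\[
 S(f,u):=\frac{1}{\|u\|_1}\int_{[0,1]^d}f(\bsx)u(\bsx)\,\rd\bsx
\]
of a function $f\colon[0,1]^d\to\R$ from finitely many values of $f$ and $u$.
We measure the quality of the nodes
$P_n=\{\bsx_1,\dots,\bsx_n\}\subset[0,1]^d$ by the star-discrepancy
\[
 D_{\lambda_d}(P_n):=\sup_{\bsz\in[0,1]^d}
 \Big|\lambda_d([0,\bsz))-\frac1n\sum_{j=1}^n\ind_{[0,\bsz)}(\bsx_j)\Big|,
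\]
where $\lambda_d$ is the Lebesgue measure and
$[0,\bsz)=\prod_{i=1}^d[0,z_i)$.

\begin{algo}\label{alg}
Choose nodes $P_n$ of low star-discrepancy and return
\[
 Q_n(f,u):=\frac{\sum_{j=1}^n f(\bsx_j)u(\bsx_j)}{\sum_{j=1}^n u(\bsx_j)}.
\]
\end{algo}

Throughout we suppose that $Q_n$ is defined, that is, $u$ does not vanish at
all of the nodes. The main theorem of Dick, Rudolf and Zhu
\cite[Theorem~3]{DRZ} asserts that
\begin{equation}\label{eq:DRZ}
 |S(f,u)-Q_n(f,u)|\le
 4\,\frac{\|f\|_{H_1}\|u\|_D}{\|u\|_1}\,D_{\lambda_d}(P_n)
\end{equation}
for every $P_n\subset[0,1]^d$, with the norms recalled in \eqref{eq:H1} and
\eqref{eq:D} below. Their proof first establishes, by means of a reproducing
kernel, a Koksma--Hlawka inequality for a weighted discrepancy. To control that
discrepancy, it restricts the nodes to each anchored box, rescales the box to
the unit cube, splits the error into two parts and estimates the discrepancy of
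the rescaled nodes.

None of these steps is needed. We write \emph{both} $f$ and $u$ as mixtures of
indicator functions of anchored boxes. Then $fu$ is such a mixture too, which
bounds its integration error at once (Theorem~\ref{thm:product}). One line of
algebra passes to the ratio $Q_n$ and yields Theorem~\ref{thm:main}, which
contains \eqref{eq:DRZ}. The only tools are the fundamental theorem of calculus
and Fubini's theorem. Section~\ref{sec:ex}, which is not part of the proof,
discusses the constants and the Dirichlet distribution.

\emph{Related Literature.} Consistency of Algorithm~\ref{alg} is treated by
Gerber and Chopin \cite[Theorem~1]{GC}. Du and He
\cite[proof of Theorem~3.11]{DH} apply the Koksma--Hlawka inequality separately
to numerator and denominator to obtain convergence rates for a randomized
version.

The ingredients of our argument are known; the contribution is to combine them
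into a direct proof with a sharp constant. The representation in
Lemma~\ref{lem:mix} underlies the classical proof of the Koksma--Hlawka
inequality, see Zaremba \cite{Za}, and also appears as
\cite[formula~(6)]{DRZ}. Its formulation through signed measures follows
Aistleitner and Dick \cite{AD}. The decomposition \eqref{eq:ratio} is standard
in the analysis of Monte Carlo importance sampling, see for instance
\cite{APSS}. Functions of bounded Hardy--Krause variation form an algebra, see
Bl\"umlinger and Tichy \cite{BT}, and the idea of deducing product estimates
from closure under intersections is taken from Pausinger and Svane
\cite[Theorem~3.7]{PS}. By \cite[Proposition~2.3 and Corollary~4.3]{APST},
their estimate for the Hardy--Krause variation $V$ reads
$V(fg)\le 3V(f)V(g)+\inf|f|\,V(g)+\inf|g|\,V(f)$. Together with
\eqref{eq:ratio} and the Koksma--Hlawka inequality, this would also lead to
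\eqref{eq:DRZ} for $P_n\subset[0,1)^d$. That route, however, rests on the
characterization of $V$ by approximation with simple functions, and it gives
the constant $4$ instead of $2$. We use none of these results.

\section{Anchored boxes and error bound}

For a bounded Borel function $g$ on $[0,1]^d$ let
\[
 e(g):=\int_{[0,1]^d}g(\bsx)\,\rd\bsx-\frac1n\sum_{j=1}^n g(\bsx_j),
\]
so that $D_{\lambda_d}(P_n)=\sup_{\bsz}|e(\ind_{[0,\bsz)})|$. It is convenient
to work with closed boxes first.

\begin{definition}[Closed-box discrepancy]
We set $\overline D(P_n):=\sup_{\bsz\in[0,1]^d}|e(\ind_{[0,\bsz]})|$.
\end{definition}

\subsection{Integration error of a product}

For $v\subseteq[d]:=\{1,\dots,d\}$ let $\partial_v$ denote differentiation once
in each variable $x_i$ with $i\in v$, smallest index first. Put
$\bsy_v=(y_i)_{i\in v}$, and let $(\bsy_v;1)$ be the point whose remaining
coordinates equal $1$. The space $H_1$ consists of the Borel functions
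$g\colon[0,1]^d\to\R$ for which all $\partial_v g$ exist and
\begin{equation}\label{eq:H1}
 \|g\|_{H_1}:=\sum_{v\subseteq[d]}\int_{[0,1]^{|v|}}
 |\partial_v g(\bsy_v;1)|\,\rd\bsy_v<\infty .
\end{equation}
The term $v=\emptyset$ is $|g(1)|$, where $g(1):=g(1,\dots,1)$. Omitting it
gives the semi-norm $\|g\|_{\widetilde H_1}=\|g-g(1)\|_{H_1}$. We write
$\|\mu\|$ for the total variation of a signed measure $\mu$.

\begin{lemma}\label{lem:mix}
For $g\in H_1$ there is a signed Borel measure $\mu_g$ on $[0,1]^d$ with
$\|\mu_g\|\le\|g\|_{H_1}$ and
\begin{equation}\label{eq:mix}
 g(\bsx)=\int\ind_{[0,\bsy]}(\bsx)\,\rd\mu_g(\bsy),\qquad\bsx\in[0,1]^d.
\end{equation}
In particular, $\sup|g|\le\|g\|_{H_1}$.
\end{lemma}

\begin{proof}
The fundamental theorem of calculus, applied in each variable in turn,
gives\footnote{No continuity of the derivatives is required, since the
fundamental theorem holds for every function on a compact interval that is
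everywhere differentiable with integrable derivative \cite[Theorem~7.21]{Ru}.
In detail, use induction on $d$, the case $d=0$ being trivial. As
$\|g\|_{H_1}=\|g(1,\cdot)\|_{H_1}+\int_0^1\|\partial_1g(t,\cdot)\|_{H_1}\rd t$,
formula \eqref{eq:ftc} holds for $g(1,\cdot)$ and, for almost all $t$, for
$\partial_1g(t,\cdot)$. Thus
$|\partial_1g(t,\bsx')|\le\|\partial_1g(t,\cdot)\|_{H_1}$ is integrable in $t$,
and $g(x_1,\bsx')=g(1,\bsx')-\int_{x_1}^1\partial_1g(t,\bsx')\,\rd t$.
Expanding the two summands gives the terms of \eqref{eq:ftc} with $1\notin v$
and with $1\in v$, respectively.}
\begin{equation}\label{eq:ftc}
 g(\bsx)=\sum_{v\subseteq[d]}(-1)^{|v|}
 \int_{\prod_{i\in v}[x_i,1]}\partial_v g(\bsy_v;1)\,\rd\bsy_v .
\end{equation}
Let $\mu_g$ be the sum over $v$ of the measures
$(-1)^{|v|}\partial_v g(\bsy_v;1)\,\rd\bsy_v$ on the faces
$\{(\bsy_v;1):\bsy_v\in[0,1]^{|v|}\}$; for $v=\emptyset$ this is the mass
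$g(1)$ at $(1,\dots,1)$. Then \eqref{eq:ftc} is \eqref{eq:mix}, and
$\|\mu_g\|\le\|g\|_{H_1}$ by \eqref{eq:H1}.
\end{proof}

\begin{theorem}[Koksma--Hlawka inequality for products]\label{thm:product}
All $f,g\in H_1$ satisfy
\[
 |e(fg)|\le\|f\|_{H_1}\|g\|_{H_1}\,\overline D(P_n).
\]
\end{theorem}

\begin{proof}
We have $\ind_{[0,\bsy]}\ind_{[0,\bsz]}=\ind_{[0,\bsy\wedge\bsz]}$, where
$\bsy\wedge\bsz$ is the coordinatewise minimum. Multiply the representations
\eqref{eq:mix} of $f$ and $g$ and apply $e$. By Fubini's theorem,
\[
 e(fg)=\iint e(\ind_{[0,\bsy\wedge\bsz]})\,\rd\mu_f(\bsy)\,\rd\mu_g(\bsz),
\]
and the integrand is at most $\overline D(P_n)$ in absolute value.
\end{proof}

\subsection{Closed and half-open boxes}

The type of box matters only if some node has a coordinate equal to $1$. Put
$\kappa:=1$ if $P_n\subset[0,1)^d$ and $\kappa:=2$ otherwise.

\begin{lemma}\label{lem:closed}
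We have $\overline D(P_n)\le\kappa\,D_{\lambda_d}(P_n)$.
\end{lemma}

\begin{proof}
Let $U=[0,1)^d$. The boxes $\prod_i[0,\min\{z_i+1/k,1\})$ decrease to
$[0,\bsz]\cap U$ as $k\to\infty$, so
$|e(\ind_{[0,\bsz]\cap U})|\le D_{\lambda_d}(P_n)$. Since
$[0,\bsz]\setminus U$ has volume zero, $|e(\ind_{[0,\bsz]\setminus U})|$ is at
most the proportion of nodes outside $U$. This proportion equals
$e(\ind_U)\le D_{\lambda_d}(P_n)$, and it is zero if $\kappa=1$.
\end{proof}

\subsection{Error bound for importance sampling}

With $T_{\bsz}\bsx:=(z_1x_1,\dots,z_dx_d)$, the norm of the density in
\eqref{eq:DRZ} is
\begin{equation}\label{eq:D}
 \|u\|_D:=\sup_{\bsz\in[0,1]^d}u(\bsz)
 +\sup_{\bsz\in[0,1]^d}\|u(T_{\bsz}\,\cdot)\|_{\widetilde H_1}.
\end{equation}
Taking $\bsz=(1,\dots,1)$ in both suprema shows that $\|u\|_{H_1}\le\|u\|_D$.
Moreover, $\|f\|_{\widetilde H_1}\le\|f\|_{H_1}$ and $2\kappa\le4$. Hence the
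following theorem implies \eqref{eq:DRZ} for all $f\in H_1$, all $u$ with
$\|u\|_D<\infty$ and all $P_n\subset[0,1]^d$.

\begin{theorem}\label{thm:main}
Let $f\in H_1$, let $u\in H_1$ be an unnormalized density and let
$P_n\subset[0,1]^d$. Then
\[
 |S(f,u)-Q_n(f,u)|\le
 2\kappa\,\frac{\|f\|_{\widetilde H_1}\|u\|_{H_1}}{\|u\|_1}\,
 D_{\lambda_d}(P_n).
\]
\end{theorem}

\begin{proof}
Write $S=S(f,u)$ and $Q=Q_n(f,u)$. Since
$\sum_j f(\bsx_j)u(\bsx_j)=Q\sum_j u(\bsx_j)$, we have
\begin{equation}\label{eq:ratio}
 \|u\|_1\,(S-Q)=e(fu)-Q\,e(u).
\end{equation}
The number $Q$ is a convex combination of values of $f$, so
$|Q|\le\|f\|_{H_1}$ by Lemma~\ref{lem:mix}. Theorem~\ref{thm:product}, applied
to the products $f\cdot u$ and $1\cdot u$, therefore gives
\[
 \|u\|_1\,|S-Q|\le2\,\|f\|_{H_1}\|u\|_{H_1}\,\overline D(P_n).
\]
Replace $f$ by $f-f(1)$, which leaves $S-Q$ unchanged, and use
Lemma~\ref{lem:closed}.
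\end{proof}

\begin{remark}\label{rem:general}
Differentiability entered only through \eqref{eq:mix}. Whenever $f$ and $u$ are
represented as in \eqref{eq:mix} by finite signed measures $\mu_f$ and $\mu_u$,
the same proof gives
\[
 |S(f,u)-Q_n(f,u)|\le
 2\kappa\,\frac{\|\mu_f\|\,\|\mu_u\|}{\|u\|_1}\,D_{\lambda_d}(P_n).
\]
This covers functions that satisfy \eqref{eq:ftc} with weak derivatives. It
also covers $f=\ind_{[0,\bsz]}$, for which $\mu_f$ is the unit mass at $\bsz$.
Exhausting half-open boxes by closed ones, we recover the bound on the weighted
star-discrepancy in \cite[Theorem~2]{DRZ}, with $2\kappa\|u\|_{H_1}$ in place
of $4\|u\|_D$.
\end{remark}

\section{Illustrating Examples}\label{sec:ex}

\emph{The constant $2$.} Let $d=1$ and $P_2=\{1/4,3/4\}$, so that $\kappa=1$
and $D_{\lambda_1}(P_2)=1/4$. For $0<\varepsilon<1/4$ take smooth
non-increasing functions $f,u\colon[0,1]\to[0,1]$ such that $f$ falls from $1$
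to $0$ on $[1/4,1/4+\varepsilon]$ and $u$ falls from $1$ to $0$ on
$[3/4-\varepsilon,3/4]$. Then $\|f\|_{\widetilde H_1}=\|u\|_{H_1}=1$ and
$Q_2(f,u)=1$, whence
\[
 \|u\|_1\,|S(f,u)-Q_2(f,u)|=\int_0^1(1-f(x))u(x)\,\rd x
 \ge\frac12-2\varepsilon=(2-8\varepsilon)\,D_{\lambda_1}(P_2).
\]
Thus the factor $2$ in Theorem~\ref{thm:main} cannot be reduced.

\medskip
\emph{Nodes on the boundary.} Let $d=2$ and $P_2=\{(0,0),(0,1)\}$. Every
non-empty box $[0,\bsz)$ contains exactly one node, so
$D_{\lambda_2}(P_2)=1/2$. The closed box $\{0\}\times[0,1]$ contains both, so
$\overline D(P_2)=1$ and Lemma~\ref{lem:closed} is sharp. For
$f(\bsx)=(1-x_1)^2$ we find
$|e(f)|=2/3>1/2=\|f\|_{H_1}D_{\lambda_2}(P_2)$. A Koksma--Hlawka inequality
with half-open boxes, such as \cite[Theorem~1]{DRZ}, should therefore be read
for nodes in $[0,1)^d$. By Theorem~\ref{thm:main}, the bound \eqref{eq:DRZ}
needs no such restriction.

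\medskip
\emph{The Dirichlet distribution.} For $\alpha_1,\dots,\alpha_{d+1}>1$ consider
\begin{equation}\label{eq:dir}
 u(\bsx)=h(\bsx)\prod_{i=1}^d x_i^{\alpha_i-1},\qquad
 h(\bsx)=\max\Big\{1-\sum_{i=1}^d x_i,\,0\Big\}^{\alpha_{d+1}-1},
\end{equation}
for which
$\|u\|_1=\prod_{i=1}^{d+1}\Gamma(\alpha_i)/\Gamma(\sum_{i=1}^{d+1}\alpha_i)$.
In \cite[Section~3]{DRZ} all mixed derivatives of $u$ are computed in order to
obtain an error bound, with an unspecified constant, for
$\alpha_1,\dots,\alpha_d\ge2$ and $\alpha_{d+1}\ge d$. Intersecting boxes gives
an explicit constant.

\begin{corollary}
Let $u$ be given by \eqref{eq:dir} with $\alpha_{d+1}\ge d$. Then, for
$f\in H_1$,
\[
 |S(f,u)-Q_n(f,u)|\le
 2^{d+1}\kappa\,
 \frac{\Gamma(\sum_{i=1}^{d+1}\alpha_i)}{\prod_{i=1}^{d+1}\Gamma(\alpha_i)}\,
 \|f\|_{\widetilde H_1}\,D_{\lambda_d}(P_n).
\]
\end{corollary}

\begin{proof}
Each factor $x_i^{\alpha_i-1}=1-\int_{x_i}^1(\alpha_i-1)t^{\alpha_i-2}\,\rd t$
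has a representation \eqref{eq:mix} of total variation $2$. Put
$a=\alpha_{d+1}$. If $a>d$, then $d$ successive integrations show that $h$ is
represented by the measure with density
$(a-1)\cdots(a-d)(1-\sum_i y_i)^{a-d-1}$ on
$\{\bsy\in[0,1]^d:\sum_i y_i<1\}$. If $a=d$, then $d\ge2$ and $h$ is
represented by the uniform distribution on the $(d-1)$-dimensional simplex
$F=\{\bsy\in[0,1]^d:\sum_i y_i=1\}$. Indeed, the set of $\bsy\in F$ with
$\bsx\in[0,\bsy]$ equals $\bsx+(1-\sum_i x_i)F$ if $\sum_i x_i\le1$, and it is
empty otherwise. In both cases the measure is non-negative with mass $h(0)=1$.

As in the proof of Theorem~\ref{thm:product}, a product of two functions is
represented by the image of the product of their measures under
$(\bsy,\bsz)\mapsto\bsy\wedge\bsz$. Hence $u$ has a representation with
$\|\mu_u\|\le2^d$. Now apply Remark~\ref{rem:general} to $f-f(1)$ and $u$.
\end{proof}

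\end{document}
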